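# Single Proxy Control with a Randomly Perturbed Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative control outcome (NCO) that proxies the treatment-free potential outcome can remove hidden confounding. Park, Richardson and Tchetgen Tchetgen (2024) used such a proxy to estimate the effect of treatment on the treated (ETT) at rate $N^{-1/2}$, assuming that a bridge function exists. In this work, we ask whether that assumption typically holds, and what can be achieved when it fails. We consider a bounded continuous outcome without covariates, and add an arbitrarily small Matérn random field to the joint density of the outcome rank and the proxy among the untreated. Three conclusions hold with probability one. (i) With one scalar NCO, the ETT is identified but no bridge function exists. (ii) The minimax rate is then $N^{-\gamma+o(1)}$ for an explicit $\gamma<1/2$ when the density is known. For an isotropic field and treatment odds that are only assumed bounded, $\gamma=1/4$, whatever the smoothness of the field. (iii) With two or more jointly valid NCOs, a continuous bridge function exists. Finally, we give an estimator that uses the margins and the parameters of the field, but not the realized density. If the odds have Sobolev smoothness above $1/2$, it attains the exponent $\gamma$ with one NCO, and is root-$N$ asymptotically normal with two or more.

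## 1 Introduction

Hidden confounding is often addressed with proxy variables, and most nonparametric proxy methods rest on the solvability of an integral equation. The control outcome calibration approach of Tchetgen Tchetgen (2014) treats an NCO as an imperfect measurement of the treatment-free potential outcome. Park, Richardson and Tchetgen Tchetgen (2024), hereafter PRT, freed this approach from rank preservation. They identify the ETT under either of two conditions. The first is completeness, which determines the treatment odds. The second is the existence of a *bridge function*, a transformation of the NCO that is conditionally unbiased for the treatment-free outcome. Their root-$N$ theory requires the second condition.

Completeness is known to be generic in several senses (Chen et al., 2014; Andrews, 2017), and the former paper establishes this by drawing the operator at random. Less is known about bridge functions. Following Severini and Tripathi (2012), Li, Miao and Tchetgen Tchetgen (2023) showed in the equivalent shadow variable model that a bridge function is necessary for root-$N$ estimation under regularity conditions. They regard its existence as a mild requirement. Other work weakens the conditions for inference (Kallus et al., 2021; Bennett et al., 2023) or studies its local stability (Graham and Rotnitzky, 2026), while assuming that both integral equations are solvable. Minimax rates for linear functionals are available under a link condition on the operator (Breunig and Johannes, 2016). However, a polynomial link condition already implies a bridge function for every infinitely smooth target.

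In this paper, we determine when a bridge function exists for a randomly perturbed proxy mechanism. A single scalar proxy is exactly the critical case: the effect is identified, but the bridge equation cannot be solved. We find the minimax exponent in that case. The lower bound holds at almost every individual mechanism, even for an analyst who knows it, so the bridge assumption cannot be dropped from the root-$N$ theory of PRT. A second continuous NCO makes the assumption hold almost surely. We are not aware of earlier results giving this transition or this exponent. Both follow from a surjectivity theorem for infinite Gaussian matrices.

## 2 Notation and Brief Review of Single Proxy Control

We observe $N$ independent copies of $O=(Y,A,W)$, where $A$ is a binary treatment and $W$ is a vector of $d$ NCOs. There are no covariates. The target is $\psi^*=E(Y^{a=1}-Y^{a=0}\mid A=1)$. We use the latent variable formulation of PRT.

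**Assumption 1.**

(i) $Y=Y^A$, $|Y^{a=1}|\le1$, and $p=\Pr(A=1)\in(0,1)$ is fixed.

(ii) $Y^{a=0}=h(U)$ with $U\in[0,1]$. The function $h$ is fixed and strictly increasing, $\int h=0$, and its even periodic extension is infinitely differentiable.

(iii) $W\in[0,1]^d$ is unaffected by treatment. The density of $(U,W)$ is $f(u,w)$ given $A=0$, and $g(u)f(u,w)$ given $A=1$. Under $f$, both $U$ and $W$ are uniform.

Thus $U$ is the outcome rank among the untreated, and (iii) encodes $W\perp\!\!\!\perp A\mid Y^{a=0}$. The treatment odds given $U=u$ equal $p\,g(u)/(1-p)$. An example of (ii) is $h(u)=-\cos(\pi u)$. Smoothness of $h$ ensures that our negative results are not caused by a rough target.

Write $\langle\cdot,\cdot\rangle$ for the Lebesgue inner product, and define
$$(Tb)(u)=\int b(w)f(u,w)\,dw,\qquad (T^\top g)(w)=\int g(u)f(u,w)\,du .$$
The observed law determines $f$ and $T^\top g$, and $\psi^*=E(Y\mid A=1)-\langle h,g\rangle$. Completeness means that $T^\top$ is injective on $L_2$. It identifies any square-integrable $g$, and hence $\psi^*$. A bridge function is a solution of
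$$Tb^*=h. \tag{1}$$
Given one, PRT derive the influence function
$$\mathrm{IF}(O)=\frac{A\{Y-b^*(W)-\psi^*\}}{p}-\frac{(1-A)g(U)\{Y-b^*(W)\}}{1-p}. \tag{2}$$

We now draw $f$ at random. Let $\phi_j(u)=\sqrt2\cos(\pi ju)$ for $j\ge1$. Let $\chi_1,\chi_2,\ldots$ be the nonconstant elements of the tensor-product cosine basis on $[0,1]^d$, ordered by the length of their frequency vectors.

**Assumption 2.** Fix $\eta,s,D,\lambda>0$ and a positive sequence with $\mu_k/k^{1/D}\to\lambda$. Let $f_0$ be a positive cosine polynomial with uniform margins. Then
$$f=f_0+\eta\sum_{j,k\ge1}\sigma_{jk}\xi_{jk}\phi_j\chi_k,\qquad \sigma_{jk}^2=(1+j^2+\mu_k^2)^{-\tau},\qquad \tau=s+\frac{1+D}{2},$$
where the $\xi_{jk}$ are independent standard normal variables, and we condition on $\min f>0$.

The perturbation may be arbitrarily small, and $f_0$ can approximate any continuous positive density with uniform margins. Below, "almost surely" refers to the single draw of $f$. That draw is then held fixed as $N$ grows, and constants may depend on it.

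The main example takes $\mu_k$ proportional to the length of the frequency vector of $\chi_k$. The perturbation is then the Matérn field of smoothness $s$ with Neumann boundary conditions (Lindgren et al., 2011), with its margins removed. **In this example $D=d$, the number of NCOs.** When $d=1$, $\lambda$ is the ratio of the correlation lengths in $w$ and $u$, and $\lambda=1$ is the isotropic case. Other values of $D$ describe fields with smoothness $s$ in $u$ and $sd/D$ in $w$.

## 3 Identification and Optimal Rates for the Effect on the Treated

### 3.1 The Range of the Proxy Operator

For $t\in\mathbb R$, let $H_U^t$ and $H_W^t$ be the spaces of series $x=\sum_{j\ge1}x_j\phi_j$ and $b=\sum_{k\ge1}b_k\chi_k$ with finite norms
$$\|x\|_t^2=\sum_j j^{2t}x_j^2,\qquad \|b\|_t^2=\sum_k k^{2t/D}b_k^2 .$$
At $t=0$ these are the mean-zero $L_2$ spaces. For $t<0$ their elements need not be functions. Put $D_+=\max(1,D)$ and $\nu=\tau-D_+/2$, so that $\nu=s+1/2$ when $D\ge1$. When $D=1$, let $\beta\in(0,\nu)$ solve
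$$\frac{\Gamma(\beta+1/2)}{\Gamma(\beta)}=\lambda\,\frac{\Gamma(\nu-\beta+1/2)}{\Gamma(\nu-\beta)}. \tag{3}$$
There is exactly one root, because $F(x)=\Gamma(x+1/2)/\Gamma(x)$ increases strictly from $F(0+)=0$. If $\lambda=1$, then $\beta=\nu/2$. All results are proved in Section B of the Supplementary Material.

**Result 1.** *Suppose that Assumption 2 holds and that*
$$-\nu-(D_+-D)/2<t<(D_+-1)/2. \tag{4}$$
*Almost surely, $T:H_W^t\to H_U^{t+\nu}$ is bounded, and the following hold.*

*(i) If $D>1$, or if $D=1$ and $t<-\beta$, then this map is onto.*

*(ii) If $D<1$, or if $D=1$ and $t>-\beta$, then $T^\top:H_U^{-t-\nu}\to H_W^{-t}$ is onto.*

Intuitively, $T$ behaves like a wide random matrix when $D>1$, and like a tall one when $D<1$. When $D=1$ it can behave in either way, depending on the norm. The change occurs at the strictly negative index $-\beta$.

### 3.2 Identification and Existence of the Bridge Function

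**Result 2.** *Under Assumptions 1 and 2, the following hold almost surely.*

*(i) If $D<1$, there is a continuous mean-zero $\delta$ with $T^\top\delta=0$ and $\langle h,\delta\rangle\ne0$. Hence the ETT is not identified, even if $g$ is known to be continuous and positive.*

*(ii) If $D=1$, both $T$ and $T^\top$ are injective on $L_2$, so the ETT is identified over square-integrable $g$. However, (1) has no integrable solution.*

*(iii) If $D>1$, then $T^\top$ is injective on $L_2$. For each fixed $0<t<(D-1)/2$, equation (1) has a solution in $H_W^t$, and the solution of least norm is continuous. There is no solution in $H_W^t$ for any $t>(D-1)/2$.*

Since $f$ is bounded away from zero, the conditional expectation in (1) is finite only for integrable $b^*$. Part (ii) therefore says that the bridge assumption of PRT fails, although completeness holds in both directions. This is so even if $f_0$ has a bridge function.

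Part (iii) shows that a second NCO restores the assumption. The resulting bridge functions are rough, however smooth $f$ may be. With two NCOs and a Matérn field, for example, none of them is Lipschitz.

### 3.3 Minimax Theory for a Scalar Proxy

For $\alpha\ge0$, define
$$\mathcal G_\alpha=\Big\{g:\ \textstyle\int g=1,\quad 1/2\le g\le2,\quad \|g-1\|_\alpha\le1\Big\}.$$
At $\alpha=0$ the last constraint is redundant, so only boundedness is imposed. Let $\mathcal P_\alpha(f)$ be the set of laws satisfying Assumption 1 with the given $(f,h,p)$ and with $g\in\mathcal G_\alpha$.

**Result 3.** *Suppose that Assumptions 1 and 2 hold with $D=1$. Fix $\alpha\ge0$ and put*
$$\gamma=\frac12-\frac{\beta}{2(\alpha+\nu)}.$$
*Almost surely, the following hold for every $\epsilon>0$.*

*(i) With the infimum taken over all estimators, including those that use $(f,h,p)$,*
$$\liminf_{N\to\infty}\ \inf_{\widehat\psi}\ \sup_{P\in\mathcal P_\alpha(f)}P\big(|\widehat\psi-\psi^*|>N^{-\gamma-\epsilon}\big)\ge\frac12 .$$

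*(ii) Some estimator that uses $(f,h,p)$ has root mean squared error $O(N^{-\gamma+\epsilon})$, uniformly over $\mathcal P_\alpha(f)$.*

*(iii) Let $\varsigma_n$ and $e_n$ be the singular values and left singular functions of $T$ on $L_2$. Then $\sum_n\varsigma_n^{-2\vartheta}\langle h,e_n\rangle^2$ is finite for $\vartheta<1-\beta/\nu$, and infinite for $\vartheta>1-\beta/\nu$.*

For an isotropic field,
$$\gamma=\frac{2\alpha+\nu}{4(\alpha+\nu)}. \tag{5}$$
In particular, **under bounded odds the rate is $N^{-1/4+o(1)}$ for every smoothness $s$.** No finite smoothness of the odds restores the root-$N$ rate. The two laws used to prove (i) are an unconfounded law and one whose odds approach it uniformly.

Part (iii) measures how badly the bridge assumption fails. The Picard condition of PRT, their (Bridge-4), requires convergence at $\vartheta=1$. For an isotropic field, the threshold is $\vartheta=1/2$.

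## 4 An Estimator for an Unknown Proxy Mechanism

We now suppose that $f$ is unknown, while its margins and $(h,s,D,\lambda,\alpha)$ are known. Let $D\ge1$ and $\alpha>1/2$. We retain the cross-fitted doubly robust form used by PRT, and change the nuisance estimators. The tuning parameters are as follows.

- If $D=1$, take $t\in(-\nu,-\beta)$ and $q=\alpha+\nu$.
- If $D>1$, take $\max(0,D/2-\alpha)<t<(D-1)/2$ and $\tau<q<\alpha+\nu+t$.

In both cases $q>\tau$. Set $J=\lceil N^{1/(2q)}\rceil$ and $K=\lceil J^D\log J\rceil$, and fix an integer $L>2q/(q-\tau)$. Let $\Pi_J$ retain the first $J$ coefficients of a series.

Split the sample into two halves, an estimation fold and an evaluation fold. Divide the untreated units of the estimation fold into parts $0,\ldots,L$ of nearly equal size. For these units $U=h^{-1}(Y)$ is observed. Let $\widehat T_i$ be the $J\times K$ matrix of sample means of $\phi_j(U)\chi_k(W)$ in part $i$. Let $\widehat Rx$ be the solution of $\widehat T_0b=x$ with least $\|b\|_t$, and set $\widehat R=0$ if $\widehat T_0$ lacks full row rank. Define
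$$b_0=\widehat R\,\Pi_Jh,\qquad b_i=b_{i-1}+\widehat R\,(\Pi_Jh-\widehat T_ib_{i-1}),\qquad \widehat b=b_L. \tag{6}$$
Each correction uses fresh data, in the spirit of Newey and Robins (2018). Using part $0$ and the treated units of the estimation fold, let
$$\widehat g\in\arg\min_{g'\in\mathcal G_\alpha}\sum_{k\ge1}2^{-k}\Big|\mathbb P_{\text{part }0}\{g'(U)\chi_k(W)\}-\mathbb P_{\text{treated}}\{\chi_k(W)\}\Big|,$$
where $\mathbb P$ denotes a sample mean. With $\mathbb P_1$ and $\mathbb P_0$ the means over treated and untreated units of the evaluation fold, compute
$$\mathbb P_1\{Y-\widehat b(W)\}-\mathbb P_0\big[\widehat g(U)\{Y-\widehat b(W)\}\big]. \tag{7}$$
The estimator $\widehat\psi$ averages (7) over the two assignments of the folds.

**Result 4.** *Suppose that Assumptions 1 and 2 hold and $\alpha>1/2$. Almost surely, the following hold uniformly over $\mathcal P_\alpha(f)$.*

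*(i) If $D=1$, then for any $\epsilon>0$, choosing $t$ close enough to $-\beta$ gives $\widehat\psi-\psi^*=O_P(N^{-\gamma+\epsilon})$.*

*(ii) If $D>1$, then $\sqrt N(\widehat\psi-\psi^*)=N^{-1/2}\sum_{i=1}^N\mathrm{IF}(O_i)+o_P(1)$. Here $\mathrm{IF}$ is (2), evaluated at the bridge function of least $H_W^t$ norm.*

Thus, for $\alpha>1/2$, not knowing $f$ leaves the exponent unchanged. Part (ii) gives asymptotic normality with the influence function of PRT. It does not assume completeness, a bridge function or nuisance convergence rates.

## 5 Illustration: One or Two Pre-treatment Outcomes

In their study of the Zika outbreak, PRT use as the NCO either one earlier birth rate or two together. Under Assumption 2, these two designs have different rates. Table 1 gives the exponents for isotropic Matérn fields.

| Field smoothness | One NCO, $\alpha=0$ | One NCO, $\alpha=1$ | One NCO, $\alpha=2$ | Two NCOs, $\alpha>1/2$ |
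|---|---|---|---|---|
| $s=1/2$ | $1/4$ | $3/8$ | $5/12$ | $1/2$ |
| $s=3/2$ | $1/4$ | $1/3$ | $3/8$ | $1/2$ |
| $s=5/2$ | $1/4$ | $5/16$ | $7/20$ | $1/2$ |

*Table 1. Rate exponents from (5) and Result 4. At $\alpha=0$, the exponent is attained with $f$ known.*

The table concerns our model and makes no claim about the Zika data. It suggests a reason to collect a second NCO even when the first already identifies the effect. The two must be valid jointly, that is, $(W_1,W_2)\perp\!\!\!\perp A\mid Y^{a=0}$.

## 6 Discussion and Possible Extensions

We have shown that, for Matérn perturbations, one scalar proxy suffices for identification, while root-$N$ estimation takes two. Any statement about typical behavior depends on the reference distribution, and ours is Assumption 2. Structured mechanisms can behave differently. Classical measurement error, for instance, has a bridge function with one proxy. The results for general $D$ also show that what matters is dimension relative to smoothness.

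Several questions remain open. We have not determined the $N^{o(1)}$ factor, or the rate with unknown $f$ when $\alpha\le1/2$. The lower bound applies to any model that contains ours, including models with covariates, but the positive results do not cover covariates. They also do not cover NCOs that are conditionally independent given $Y^{a=0}$. Finally, Result 4 is pointwise in $f$ and makes no efficiency claim. Graham and Rotnitzky (2026) describe obstacles to uniformity when the operator varies.

# Supplementary Material

## A Details of the Main Paper

### A.1 Standard Inequalities

We use the following published results. The constant $C$ may change from line to line.

**(T1)** (Vershynin, 2018, Theorem 4.4.5.) An $n\times m$ matrix of independent centered Gaussians with variances at most $v$ has norm at most $C\sqrt v(\sqrt n+\sqrt m+x)$ with probability at least $1-2e^{-x^2}$.

**(T2)** (Gordon, 1985.) Let $B(x,y)$ and $\bar B(x,y)$ be centered Gaussian processes on a finite product set. Suppose that $E\,B(x,y)B(x',y')\ge E\,\bar B(x,y)\bar B(x',y')$, with equality when $x=x'$. Then $\min_x\max_yB$ is stochastically at least as large as $\min_x\max_y\bar B$. By approximation, this extends to continuous processes on compact sets.

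**(T3)** (Salem–Zygmund; Kahane, 1985, Chapter 6.) Let $\pi_k$ be trigonometric polynomials of degree at most $n\ge2$ in a fixed number of variables. Let $\zeta_k$ be independent random signs or standard Gaussians. Then $E\|\sum\zeta_k\pi_k\|_\infty\le C(\log n\sum\|\pi_k\|_\infty^2)^{1/2}$.

**(T4)** (Tropp, 2015, Chapter 6.) Let $\bar Z$ average $n$ independent copies of a $J\times K$ matrix $Z$. Suppose $\|Z\|\le B$ and $\max(\|EZZ^\top\|,\|EZ^\top Z\|)\le v$. Then
$$E\|\bar Z-EZ\|\le C\big\{\sqrt{v\log(J+K)/n}+B\log(J+K)/n\big\}.$$

### A.2 Reduction to a Centered Field

By (T3), the terms of the field with $2^m\le\max(j,k^{1/D})<2^{m+1}$ have expected supremum norm $O(\sqrt{m+1}\,2^{-ms})$. So $f$ is continuous. A centered Gaussian measure has zero in its support, and hence $\min f>0$ has positive probability.

Write $f=1+\sum T_{jk}\phi_j\chi_k$. The operator $T$ fixes constants, and acts on mean-zero functions by the matrix $(T_{jk})$. Adding $f_0$ shifts finitely many entries. The law of $(T_{jk})$ is therefore absolutely continuous with respect to the law of $(\eta\sigma_{jk}\xi_{jk})$ without conditioning. We prove all almost sure properties of $T$ under the latter law, which is invariant under sign changes of rows and of columns.

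**Lemma 1.** *Let $c$ be a random element of $H_W^q$ or $H_U^q$, with $q>0$. Suppose its law is invariant under sign changes of its coefficients. Then $c$ is almost surely continuous, and $\Pr(\|c\|_\infty>x\|c\|_q)\le C/x$, where $C$ depends only on $(q,d,D)$.*

*Proof.* Multiplying the coefficients by independent random signs preserves the law. Condition on $c$. By (T3), the terms with $2^m\le k<2^{m+1}$ have expected supremum norm at most $C\sqrt{m+1}\,2^{-mq/D}\|c\|_q$. For $H_U^q$, replace $D$ by $1$. Sum over $m$ and apply Markov's inequality. ∎

### A.3 Surjectivity of Infinite Gaussian Matrices

The next lemma is the main tool. For finite matrices, bounds on the least singular value through row and column variances go back to Bai and Yin (1993); see Brailovskaya and van Handel (2024) for unequal variances. Blockwise forms of Gordon's inequality appear in Akhtiamov et al. (2024). Here we need an almost sure statement about one infinite matrix.

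Let $X=(X_{jk})_{j,k\ge1}$ have independent $N(0,V_{jk})$ entries, and consider the following conditions.

**(V1)** There are $C_0,c,\theta>0$ with $(j+k)V_{jk}\le C_0\min(k/j^\theta,\,j^\theta/k)^c$.

**(V2)** All $V_{jk}$ are positive. For every $\epsilon>0$ there is $\rho>1$ such that $V_{jk}\le(1+\epsilon)V_{j'k'}$ whenever all four indices are large enough and $j/j',k/k'\in[1/\rho,\rho]$.

**(V3)** $\liminf_j\sum_kV_{jk}>\limsup_k\sum_jV_{jk}$.

**Lemma 2.**

*(a) Under (V1), $E\|X\|\le C\sqrt{C_0}$, where $C$ depends only on $(c,\theta)$. There is a finite random $Z$ such that, for all $J,M\ge1$, the submatrix with $j\le J$ and $k>MJ^\theta$ has norm at most $ZM^{-c/2}$.*

*(b) Under (V1)–(V3), $X:\ell_2\to\ell_2$ is almost surely onto. Its $J\times\lceil J^\theta\log J\rceil$ corners have right inverses whose norms are bounded uniformly in large $J$.*

*Proof of (a).* Consider the block $2^\ell\le j<2^{\ell+1}$, $2^m\le k<2^{m+1}$. Its variances are at most $CC_02^{-c|m-\theta\ell|}/(2^\ell+2^m)$. By (T1), for $x\ge1$ its norm exceeds $Cx\sqrt{C_0}\,2^{-c|m-\theta\ell|/2}$ with probability at most $2\exp\{-x^2(2^\ell+2^m)\}$.

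A union bound shows that all block norms are at most $Z'2^{-c|m-\theta\ell|/2}$, where $EZ'\le C\sqrt{C_0}$. The array $2^{-c|m-\theta\ell|/2}$ has bounded row and column sums, so Schur's test bounds $\|X\|$. The submatrix meets only blocks with $m-\theta\ell\ge\log_2M-1$, and the same test gives the second claim.

*Proof of (b).* Set aside the columns whose index is a power of two, and call the remaining matrix $X_\circ$. By (V1), the columns set aside contribute $O(1/j)$ to the $j$th row sum of variances. So does any fixed finite set of columns.

*Step 1: constant variances on blocks.* Choose $R>R'$ strictly between the two sides of (V3), and put $\Delta=\sqrt R-\sqrt{R'}$. Take $\epsilon>0$ with $(1+\epsilon)R<\liminf_j\sum_kV_{jk}$, and take $\rho$ from (V2). Let $I_\ell$ be the rows in $[\rho^\ell,\rho^{\ell+1})$, and let $I'_m$ be the columns of $X_\circ$ in $[\rho^m,\rho^{m+1})$. Let $v_{\ell m}$ be the least variance on $I_\ell\times I'_m$.

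Keep only the blocks with $\ell\ge\ell_0$ and $m\ge m_0$. Choosing first $m_0$ and then $\ell_0\ge m_0$ large, we have for all retained indices
$$\sum_m|I'_m|v_{\ell m}>R,\qquad \sum_\ell|I_\ell|v_{\ell m}<R'. \tag{8}$$
Condition (V1) also gives
$$\sum_\ell v_{\ell m}\le C_\rho\rho^{-m},\qquad \sum_m v_{\ell m}\le C_\rho\rho^{-\ell}. \tag{9}$$
On the retained blocks, put $\bar X_{jk}=(v_{\ell m}/V_{jk})^{1/2}X_{jk}$. There, the entries of $X-\bar X$ have variances at most $\epsilon^2V_{jk}$. By (a), this difference has expected norm at most $C\epsilon$, where $C$ does not depend on $\rho$, $\ell_0$ or $m_0$.

*Step 2: Gaussian comparison.* Temporarily restrict to $\ell\le\ell_1$ and $m\le m_1$, with $m_1$ large enough that (8) still holds. For unit vectors $x=(x_\ell)$ and $y=(y_m)$, divided according to the blocks, define
$$B(x,y)=x^\top\bar Xy+\sum_{\ell,m}\sqrt{v_{\ell m}}\,\zeta_{\ell m}\|x_\ell\|\|y_m\|,$$
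$$\bar B(x,y)=\sum_{\ell,m}\sqrt{v_{\ell m}}\,\big(\|x_\ell\|\,\mathbf p_{\ell m}^\top y_m+\|y_m\|\,\mathbf q_{\ell m}^\top x_\ell\big).$$
The new scalars $\zeta_{\ell m}$ and vectors $\mathbf p_{\ell m},\mathbf q_{\ell m}$ are independent standard Gaussians. The covariance of $B$ minus that of $\bar B$ equals
$$\sum_{\ell,m}v_{\ell m}\big(\|x_\ell\|\|x'_\ell\|-x_\ell^\top x'_\ell\big)\big(\|y_m\|\|y'_m\|-y_m^\top y'_m\big).$$
This is nonnegative and vanishes when $x=x'$, so (T2) applies.

Let $P$ be the matrix whose $\ell$th column stacks the vectors $\sqrt{v_{\ell m}}\,\mathbf p_{\ell m}$. Let $Q$ be the matrix whose $m$th column stacks the vectors $\sqrt{v_{\ell m}}\,\mathbf q_{\ell m}$. With the unit vectors $\bar x=(\|x_\ell\|)$ and $\bar y=(\|y_m\|)$, we have $\bar B=y^\top P\bar x+x^\top Q\bar y$. Hence
$$\min_x\max_y\bar B\ge s_{\min}(P)-\|Q\|,$$
where $s_{\min}$ denotes the least singular value.

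By (8), $EP^\top P\succeq RI$ and $EQ^\top Q\preceq R'I$. Summing the variances of the entries and using (9),
$$E\|P^\top P-EP^\top P\|_F^2\le2\sum_m|I'_m|\Big(\sum_\ell v_{\ell m}\Big)^2\le C_\rho\rho^{-m_0}.$$
The same bound holds for $Q$. The extra term in $B$ is at most $(\sum v_{\ell m}\zeta_{\ell m}^2)^{1/2}$ in absolute value, and the square of this has mean at most $C_\rho\rho^{-m_0}$.

Consequently, if $m_0$ was chosen large enough, then with probability at least $1-\epsilon$,
$$\|\bar X^\top x\|\ge\Delta\|x\|/2\quad\text{for all }x.$$
The choice of $m_0$ does not depend on $\ell_1$ or $m_1$. Restoring the columns with $m>m_1$ preserves the inequality. The resulting events decrease in $\ell_1$, so the restriction on rows can be removed too.

*Step 3: removing the kernel.* By Step 1 and Markov's inequality, with probability at least $1-\epsilon-4C\epsilon/\Delta$ we have $\|X_\circ^\top x\|\ge\Delta\|x\|/4$ for all $x$ supported on $j\ge\rho^{\ell_0}$. Since $\epsilon$ is arbitrary, $X_\circ^\top$ is almost surely bounded below on a closed subspace of finite codimension. Therefore $X_\circ^\top$ has a finite-dimensional kernel, and $X^\top$ has closed range.

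Now restore the columns set aside, one at a time. Each is independent of those already present, and is almost surely not orthogonal to any given nonzero vector. Each therefore lowers the dimension of the kernel by one, until it reaches zero. Thus $X^\top$ is injective with closed range. It is then bounded below, and $X$ is onto. The claim about corners follows from (a) with $M=\log J$. ∎

## B Proof

### B.1 Proof of Result 1

In orthonormal coordinates, $T:H_W^t\to H_U^{t+\nu}$ has matrix $X_{jk}=j^{t+\nu}T_{jk}k^{-t/D}$. The map in (ii) has matrix $X^\top$. With $z=k^{1/D}$, the variances satisfy
$$V_{jk}\asymp\begin{cases}j^{-D_+}(z/j)^{-2t},&z\le j,\\ z^{-D_+}(j/z)^{2t+2\nu},&z\ge j.\end{cases} \tag{10}$$
In the first case $j+k\le2jz^{D_+-1}$, and in the second $j+k\le2z^Dj^{D_+-D}$. So $(j+k)V_{jk}$ is at most
$$C(z/j)^{D_+-1-2t}\qquad\text{or}\qquad C(j/z)^{2t+2\nu+D_+-D},$$
respectively. Both exponents are positive by (4). Thus (V1) holds for $X$ with $\theta=D$, and for $X^\top$ with $\theta=1/D$. Condition (V2) follows from the formula for $\sigma_{jk}$.

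Summing (10) gives
$$\sum_kV_{jk}\asymp j^{D-D_+},\qquad \sum_jV_{jk}\asymp z^{1-D_+}.$$
Hence (V3) holds for $X$ if $D>1$, and for $X^\top$ if $D<1$.

If $D=1$, the row and column sums are Riemann sums dominated through (10). After division by $\eta^2$, they converge respectively to
$$\int_0^\infty\frac{x^{-2t}\,dx}{(1+\lambda^2x^2)^\tau}\qquad\text{and}\qquad\int_0^\infty\frac{x^{2t+2\nu}\,dx}{(x^2+\lambda^2)^\tau}=\int_0^\infty\frac{x^{-2t-1}\,dx}{(1+\lambda^2x^2)^\tau}.$$
For $0<r<2\tau$,
$$\int_0^\infty \frac{x^{r-1}\,dx}{(1+\lambda^2x^2)^{\tau}}=\frac{\Gamma(r/2)\Gamma(\tau-r/2)}{2\lambda^{r}\Gamma(\tau)}.$$
The ratio of the two limits is therefore $F(-t)/\{\lambda F(\nu+t)\}$. By (3), it exceeds one for $t<-\beta$, and is below one for $t>-\beta$. Lemma 2 completes the proof. ∎

We record two further consequences of Lemma 2. Here $K=\lceil J^D\log J\rceil$, all norms are those of Result 1, and a superscript $+$ denotes the right inverse giving the solution of least norm.

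**(F1)** In case (i), let $T_J$ be the $J\times K$ corner of $T$. Then $T_J^+$ is bounded uniformly in large $J$.

**(F2)** In case (ii), let $S$ be $T$ with its first row deleted. Deleting that row does not affect (V1)–(V3), so $S^\top$ is onto. If $D=1$, the corner of $S^\top$ with $k\le J$ and $2\le j\le K+1$ has a least-norm right inverse $R_J$, bounded uniformly in large $J$.

### B.2 Proof of Result 2

Let $t$ be as in Result 1(ii), and define
$$\delta=\phi_1-(S^\top)^+T^\top\phi_1\in H_U^{-t-\nu}. \tag{11}$$
Then $T^\top\delta=0$. The first row $T^\top\phi_1$ is a centered Gaussian element of $H_W^{-t}$, independent of $S$. Given $S$, the variable $\langle h,\delta\rangle$ is thus Gaussian, possibly degenerate, with mean $\langle h,\phi_1\rangle$. This mean is nonzero because $h$ and $\phi_1$ are strictly monotone. Hence $\langle h,\delta\rangle\ne0$ almost surely.

Changing the sign of row $j\ge2$ changes the sign of $\delta_j$. Changing the signs of columns leaves $\delta$ unchanged.

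*Proof of (i).* Since $D<1$, (4) allows $-t-\nu>0$. By Lemma 1 applied to $\delta-\phi_1$, the function $\delta$ is continuous. For continuous positive $g$ and small $c\ne0$, the function $g+c\delta$ is another such density, and it gives the same law of $W$ among the treated. Keep the same law of $Y^{a=1}$ given $(W,A=1)$. The observed laws then agree, while the ETTs differ by $c\langle h,\delta\rangle$.

*Proof of (ii).* The transpose of a surjection is injective. Using Result 1 on each side of $-\beta$, we find that $T$ and $T^\top$ are injective on spaces of negative index. These contain all mean-zero functions in $L_2$.

Take $t\in(-\beta,0)$, and put $v_J=T^\top\Pi_J\delta$. Then $\|v_J\|_{-t}\to0$, and $-t>0$. Changing the signs of columns changes the signs of the coefficients of $v_J$. By Lemma 1, $\|v_J\|_\infty\to0$ in probability, and so almost surely along a subsequence. If an integrable $b$ satisfied $Tb=h$, Fubini's theorem would give
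$$\langle h,\Pi_J\delta\rangle=\int b\,v_J\to0$$
along this subsequence. This contradicts $\langle h,\delta\rangle\ne0$.

*Proof of (iii).* Result 1(i) gives injectivity of $T^\top$, and the solution $b^*=T^+h\in H_W^t$. Changing the sign of column $k$ changes the sign of $b_k^*$, so $b^*$ is continuous by Lemma 1.

For the last claim, it suffices to treat countably many $t\in((D-1)/2,D/2)$. Fix $l\ge1$. Let $x^J$ have coefficients $\xi_{jl}/(J\eta\sigma_{jl})$ for $J<j\le2J$, and zero otherwise. The $k$th coefficient of $T^\top x^J$ has mean $1\{k=l\}$ and variance at most $C_lJ^{-1}\min(1,J/k^{1/D})^{2\tau}$. Therefore
$$E\|T^\top x^J-\chi_l\|_{-t}^2\le C_lJ^{D-1-2t}\to0,\qquad E\langle x^J,h\rangle^2\le C_lJ^{-2}\|h\|_\tau^2\to0.$$
Both quantities tend to zero almost surely along a subsequence. Any solution $b\in H_W^t$ then has $b_l=\lim\langle T^\top x^J,b\rangle=\lim\langle x^J,h\rangle=0$. This holds for every $l$, which is impossible because $h\ne0$. ∎

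### B.3 Proof of Result 3

*Proof of (i).* Fix $t\in(-\beta,0)$. With $\delta$ from (11) and $R_J$ from (F2), put
$$\delta^J=\Pi_K\delta-R_J\Pi_JT^\top\Pi_K\delta .$$
Since $\|T^\top\Pi_K\delta\|_{-t}\to0$, we have $\delta^J\to\delta$ in $H_U^{-t-\nu}$. Moreover, $\delta^J$ is supported on $j\le K+1$, and $\Pi_JT^\top\delta^J=0$. Hence, for each $r\ge0$ and all large $J$,
$$|\langle h,\delta^J\rangle|\ge C^{-1},\qquad \|\delta^J\|_r\le CK^{r+\nu+t},\qquad \|T^\top\delta^J\|_0\le CJ^{t}. \tag{12}$$

Fix $\epsilon'>0$. Like that of $\delta-\phi_1$, the law of $\delta^J-\phi_1$ is invariant under sign changes. Lemma 1 and the Borel–Cantelli lemma give $\|\delta^J\|_\infty\le\sqrt2+J^{\epsilon'}\|\delta^J\|_{\epsilon'}$ for all large powers of two $J$. Put $c_J=J^{-(\alpha+\nu+t+3\epsilon')}$. Along these $J$, (12) shows that $c_J\delta^J\to0$ both uniformly and in $H_U^\alpha$.

Let $J$ be the least power of two above $N^{1/(2\alpha+2\nu)}$. Consider the two laws with $Y^{a=1}=0$, and with $g=1$ or $g=1+c_J\delta^J$. For large $N$, both lie in $\mathcal P_\alpha(f)$. Their observed laws differ only in the density of $W$ among the treated, and their chi-squared divergence is
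$$p\,c_J^2\|T^\top\delta^J\|_0^2=o(J^{-2\alpha-2\nu})=o(1/N).$$
The total variation distance between the laws of the two samples thus tends to zero, while the ETTs differ by at least $c_J/C$. Under one of the two laws, any estimator errs by at least $c_J/(2C)$ with probability at least $1/2-o(1)$. Finally,
$$\frac{\alpha+\nu+t+3\epsilon'}{2(\alpha+\nu)}\to\gamma$$
as $t\downarrow-\beta$ and $\epsilon'\downarrow0$ along sequences.

*Proof of (ii).* Fix $t\in(-\nu,-\beta)$, and put $b^J=T_J^+\Pi_Jh$. By (F1), $\|b^J\|_t\le C$. The residual $h-Tb^J$ is bounded in $H_U^{t+\nu}$ and supported on $j>J$. Hence
$$\|b^J\|_0\le CK^{-t},\qquad \|h-Tb^J\|_{-\alpha}\le CJ^{-\alpha-\nu-t}. \tag{13}$$
The estimator $(Np)^{-1}\sum_iA_i\{Y_i-b^J(W_i)\}$ has bias $\langle g-1,h-Tb^J\rangle$. Since $T^\top g\le2$, its variance is at most $C(1+\|b^J\|_0^2)/N$. With $J=\lceil N^{1/(2\alpha+2\nu)}\rceil$, its root mean squared error is $O(N^{-1/2}K^{-t})$. Now take $t$ close to $-\beta$.

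*Proof of (iii).* For $x>0$, let
$$m(x)=\min_b\big\{\|h-Tb\|_0^2+x^2\|b\|_0^2\big\}=\sum_n\frac{x^2\langle h,e_n\rangle^2}{\varsigma_n^2+x^2}.$$
Take $J=\lceil x^{-1/\nu}\rceil$. An upper bound on $m(x)$ follows from (13) with $\alpha=0$. A lower bound follows from (12) and
$$|\langle h,\delta^J\rangle|\le\|\delta^J\|_0\|h-Tb\|_0+\|T^\top\delta^J\|_0\|b\|_0.$$
Letting $t\to-\beta$ from each side gives $m(x)=x^{2(1-\beta/\nu)+o(1)}$ as $x\to0$. For $0<\vartheta<1$, the integral $\int_0^\infty m(x)x^{-2\vartheta-1}dx$ is a positive multiple of $\sum_n\varsigma_n^{-2\vartheta}\langle h,e_n\rangle^2$. As $m$ is bounded, this proves the claim for such $\vartheta$. Other values follow by monotonicity, since $\varsigma_n\le1$. ∎

### B.4 Proof of Result 4

Fix an $f$ for which Results 1 and 2 and (F1) hold. With probability tending to one, all the subsamples have size of order $N$. We condition on the treatment indicators in the bounds below. These bounds are uniform over $\mathcal P_\alpha(f)$.

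*Step 1: the matrices.* Put $E_i=\widehat T_i-T_J$ and $\kappa=(q-\tau)/(4q)$. As a map from $H_W^t$ to $H_U^0$, the matrix $\widehat T_i$ averages copies of $\phi(U)\widetilde\chi(W)^\top$, where $\phi=(\phi_j)_{j\le J}$ and $\widetilde\chi=(k^{-t/D}\chi_k)_{k\le K}$.

We have $\|\phi\|^2\le2J$ and $\|\widetilde\chi\|^2\le M:=CK^{1-2t/D}$. Also, $E\phi\phi^\top=I$ and $E\widetilde\chi\widetilde\chi^\top=\mathrm{diag}(k^{-2t/D})$. Our choice of $t$ gives $J\max_{k\le K}k^{-2t/D}\le CM$. So (T4) applies with $v=CM$ and $B=\sqrt{2JM}$. Since $J^\tau N^{-1/2}\asymp N^{-2\kappa}$ and $\tau=\nu+D/2$,
$$\|E_i\|_{t\to0}=O_P\big(\sqrt{M/N}\log N\big)=O_P(J^{-t-\nu}N^{-\kappa}).$$
On the first $J$ coordinates, $\|x\|_{t+\nu}\le J^{t+\nu}\|x\|_0$. Hence $\|E_i\|_{t\to t+\nu}=O_P(N^{-\kappa})$.

In these weighted coordinates, the singular values of $T_J$ are bounded above and away from zero. Thus $\widehat T_0$ has full row rank with probability tending to one, and $\|\widehat R-T_J^+\|_{t+\nu\to t}=o_P(1)$. It follows that $G=I-T_J\widehat R=E_0\widehat R$ has operator norm $O_P(N^{-\kappa})$ for both $\|\cdot\|_0$ and $\|\cdot\|_{t+\nu}$.

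*Step 2: the bridge function.* Let $r_i=\Pi_Jh-T_Jb_i$. By (6),
$$r_0=G\,\Pi_Jh,\qquad r_i=Gr_{i-1}+(I-G)E_ib_{i-1},\qquad b_i-b_{i-1}=\widehat R(r_{i-1}-E_ib_{i-1}).$$
Write $b^J=T_J^+\Pi_Jh$. Induction gives $\|r_i\|_{t+\nu}=o_P(1)$ and $\|b_i-b^J\|_t=o_P(1)$ for $i\le L$. In particular, $\|b_i\|_0=O_P(B_N)$, where $B_N=K^{-t}$ if $D=1$ and $B_N=1$ if $D>1$. Iterating the recursion,
$$r_L=G^{L+1}\Pi_Jh+\sum_{i=1}^LG^{L-i}(I-G)E_ib_{i-1}. \tag{14}$$

For $D>1$, we also have $b^J\to b^*$ in $H_W^t$. Indeed, $\Pi_Kb^*+T_J^+\Pi_JT(b^*-\Pi_Kb^*)$ solves $T_Jb=\Pi_Jh$ and converges to $b^*$. So $\limsup\|b^J\|_t\le\|b^*\|_t$. Every weak limit point of $b^J$ solves (1), and must therefore equal $b^*$. Weak convergence and the norm bound imply strong convergence.

*Step 3: the odds.* Since $\alpha>1/2$, the set $\mathcal G_\alpha$ is compact in the supremum norm. The $\chi_k$ are uniformly bounded, so the criterion defining $\widehat g$ converges uniformly in probability to
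$$\sum_k2^{-k}|\langle T^\top(g'-g),\chi_k\rangle|.$$
This is a continuous function of $g'-g$ on a compact set. By completeness, it vanishes only at zero. Hence $\|\widehat g-g\|_\infty=o_P(1)$.

*Step 4: the bias.* Given the estimation fold, the mean of (7) is $\psi^*+\langle g-\widehat g,h-T\widehat b\rangle$. The coordinates $j>J$ contribute $O_P(J^{-\alpha-\nu-t})$ to the inner product. The others contribute $\langle\Pi_J(g-\widehat g),r_L\rangle$.

For fixed $x$ and $b$, the variable $\langle x,E_ib\rangle$ is a centered sample mean of $x(U)b(W)$. Its variance is at most $C\|f\|_\infty\|x\|_0^2\|b\|_0^2/N$. Part $i\ge1$ of the sample is independent of $(\widehat g,G,b_{i-1})$, so this bound applies conditionally to each summand of (14). The first term of (14) has norm $o_P(N^{-1/2})$, because $L\kappa>1/2$. Together with Step 3, this gives
$$\langle g-\widehat g,h-T\widehat b\rangle=o_P(B_NN^{-1/2})+O_P(J^{-\alpha-\nu-t}). \tag{15}$$

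*Step 5: conclusion.* The conditional variance of (7) is $O_P(B_N^2/N)$. If $D=1$, this and (15) give a total error of $O_P(N^{-1/2}K^{-t})$, which proves (i).

If $D>1$, then (15) is $o_P(N^{-1/2})$ because $q<\alpha+\nu+t$. By Steps 2 and 3, the two functions averaged in (7) converge in $L_2$ to their values at $(g,b^*)$. By Chebyshev's inequality, substituting these limits in the centered sample means changes them by $o_P(N^{-1/2})$. The treated fraction in each fold converges to $p$. Averaging over the two folds gives the expansion in (ii). ∎
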